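# Approximating single-demand facility location as fast as min-knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Williamson (2017) approximate the single-demand facility location problem within $\frac{k+1}{k}$ in $O(n^k\log n)$ time. We show that, for integer data, any approximation scheme for min-knapsack with running time $\tilde O(n+\epsilon^{-\alpha})$, where $\alpha>3/2$, yields a scheme for this problem with the same running time. The reduction is randomized, and can be made deterministic when $\alpha>11/6$. Together with known results, it gives a deterministic $(1+\epsilon)$-approximation in time $\tilde O(n+\epsilon^{-1.834})$, up to a factor polynomial in the bit length of the largest input number. If capacities may be exceeded by a factor $1+\epsilon$, randomized time $\tilde O(n+\epsilon^{-\beta})$ suffices for every fixed $\beta>3/2$.

*Keywords:* Facility location; Approximation scheme; Min-knapsack

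## 1. Introduction

An instance of the single-demand facility location (SDFL) problem consists of a demand $D>0$ and a set $F$ of $n$ facilities. Facility $i$ costs $f_i\ge0$ to open, and can then supply up to $u_i>0$ units at $c_i\ge0$ each. We wish to supply $D$ units at the least total cost, denoted OPT. When every $c_i$ is zero, this is the min-knapsack problem. We assume that the instance is feasible, that $0<\epsilon\le1$, and that the data are integers occupying $O(1)$ words of a word RAM. The notation $\tilde O$ hides factors polylogarithmic in $n+1/\epsilon$.

The problem is also known as single-sink fixed-charge transportation [13]. Carr et al. [5] and van Hoesel and Wagelmans [18] give fully polynomial-time approximation schemes (FPTASs) for it, and Carnes and Shmoys [4] obtain ratio 2 by the primal–dual method. Aardal et al. [1] and Grobben et al. [12] give FPTASs for generalizations, by running a dynamic program for each choice of the one partially used facility. Cheung and Williamson [9] adapt a greedy min-knapsack algorithm to obtain ratio 2 in $O(n\log n)$ time and ratio $\frac{k+1}{k}$ in $O(n^k\log n)$ time.

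Much faster schemes are known for knapsack. Chen et al. [7] and Mao [16] achieve time $\tilde O(n+\epsilon^{-2})$. Alman and Vassilevska Williams [2] showed that $(\min,+)$-convolution can be computed in truly subquadratic time, and Chen et al. [8] then showed that a convolution exponent $\rho$ gives a knapsack FPTAS with time $\tilde O(n+\epsilon^{-\rho})$. We know of no published bound of either kind for the SDFL problem. The obstacle is that the partially used facility is unknown, and must be withheld from the knapsack instance that selects the others.

In this work, we reduce the SDFL problem to polylogarithmically many calls to an arbitrary min-knapsack FPTAS, each for a single target. The remaining work takes randomized time $\tilde O(n+\epsilon^{-\beta})$ for any fixed $\beta>3/2$, or deterministic time $\tilde O(n+\epsilon^{-\gamma})$ for any fixed $\gamma>11/6$ (Theorem 10). Above these thresholds, the two problems therefore admit the same exponents. In particular, the ratio $\frac{k+1}{k}$ of [9] can be reached deterministically in $\tilde O(n+k^2)$ time, and in $\tilde O(n+k^{1.834})$ time up to a factor polynomial in the bit length (Corollary 11). If capacities are relaxed by a factor $1+\epsilon$, the min-knapsack calls can be removed (Theorem 12).

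The main idea is that a facility with spare capacity can repair a small shortfall. Among facilities similar to the partially used one, we may therefore round capacities as well as costs, which makes convolution cheaper. Exchange arguments then tell us which facilities to leave to the min-knapsack algorithm. We rely on the candidate lists of [8]. Our grouping by cost follows Chan [6], our random splitting adapts the color coding of Bringmann [3], and our deterministic splitting uses the polynomial codes of Kautz and Singleton [15]. Forcing a choice by adding large offsets to knapsack items is a standard device; see, for instance, Cygan et al. [11].

## 2. Candidate lists for the min-knapsack problem

We first review the tools that we need. In min-knapsack, item $i$ has a cost $w_i$ and a capacity $u_i$, and we seek a cheapest set of total capacity at least $D$. We write $w(X)$ and $u(X)$ for totals over a set $X$. Logarithms are to base two.

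Call $\rho\in[1,2]$ a *general exponent* if the $(\min,+)$-convolution of two integer sequences of length $m$ can be computed deterministically in $\tilde O(m^\rho)$ time. Call $\beta\in[1,2]$ a *monotone exponent* if $\tilde O(m^\beta)$ time suffices for nondecreasing sequences with entries in $\{0,\dots,m\}$. Every $\beta\in(3/2,2]$ is a monotone exponent by Jin et al. [14], who derandomize the algorithm of Chi et al. [10]. Negating and reversing the sequences gives the same bounds for $(\max,+)$-convolution, which is the form we use.

The following is the list construction behind Theorems 1.1 and 1.2 of [8]; see Definitions 2.3–2.4 and Sections 3–6 there. In their terms, part (a) is the standard type with sign $-1$, and part (b) is the weak type.

**Theorem 1** (Chen et al. [8]). *Let $I$ be a set of items with costs in $[W,2W]$. Let $k\ge1$ and $0<E\le1$, with $k/E$ polynomially bounded in $n+1/\epsilon$. We can deterministically compute a list of subsets of $I$ such that each $X\subseteq I$ with $w(X)\le kW$ has a listed $Y$ with $w(Y)\le w(X)+EW$ and*

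*(a) $u(Y)\ge u(X)$, in time $\tilde O(|I|+(k/E)^\rho)$ for any general exponent $\rho$; or*

*(b) $u(Y)\ge u(X)-EU$, in time $\tilde O(|I|+(k/E)^\beta)$ for any monotone exponent $\beta$, provided that all capacities lie in $[U,2U]$.*

*The sets are stored with their totals, and any one of them can be written out within the same time bound.*

Small items are handled greedily. Sort a set of items by nondecreasing $w_i/u_i$. Given a nonempty subset $X$, let $Y$ be the shortest prefix with $u(Y)\ge u(X)$, and let $Y'$ be $Y$ without its last item. Prefixes are optimal for the fractional problem, so

$$w(Y')\le w(X),\qquad w(Y)\le w(X)+\max_i w_i,\qquad u(Y')\ge u(X)-\max_i u_i. \tag{1}$$

**Corollary 2.** *For any general exponent $\rho$, min-knapsack has a deterministic FPTAS running in time $\tilde O(n+\epsilon^{-\rho})$.*

**Proof.** Let $N$ be the least power of two such that $r=1+\log N$ satisfies $4r\le\epsilon N$. The 2-approximation of [9] either finds a solution of cost zero or lets us scale costs so that $N/2\le\mathrm{OPT}\le N$. Discard items costing more than $N$. Split the others into $r$ groups, with costs in $[0,1]$ and in $(W,2W]$ for $W=1,2,4,\dots,N/2$.

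List the greedy prefixes of the first group, and apply Theorem 1(a) to each other group with $k=N/W$ and $E=1/W$. Each list contains a replacement for its group's share of an optimal solution, with no less capacity and at most one more unit of cost. For each group and each integer $t\le2N$, record the largest listed capacity of cost at most $t$. The convolution of these $r$ sequences reaches $D$ at an index at most $\mathrm{OPT}+2r\le(1+\epsilon)\mathrm{OPT}$. Backtracking gives the solution. □

## 3. Listing solutions with a partially used facility

In this section, we treat a set of facilities with similar costs and similar capacities. We use only the cheaper part (b) of Theorem 1, yet lose no capacity in the end.

### 3.1. Notation and concepts

Let $N\ge16$ be a power of two with $N=\tilde O(1/\epsilon)$, to be chosen later. Run the 2-approximation of [9], and let $B$ be the cost of its solution. If $B=0$, we stop.

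Once the open facilities are chosen, it is optimal to fill them in order of $c_i$. Hence some optimal solution has integer loads and at most one partially used facility (see also [1]). We may therefore lower each $u_i$ to the largest integer $u\le\min\{u_i,D\}$ with $f_i+c_iu\le B$, and discard $i$ if there is no such positive integer. Multiply all costs by $N/B$, and put $w_i=f_i+c_iu_i$. From now on,

$$N/2\le\mathrm{OPT}\le N,\qquad w_i\le N,\qquad u_i\le D.$$

For $W=1,2,4,\dots,N/2$, the facilities with $W<w_i\le2W$ form a *band*. The *scale* of facility $i$ is $s(i)=\lfloor\log u_i\rfloor$. The facilities of one band and one scale $s$ form a *cell*. For a cell we write $U=2^s$ and $\eta=U/W$. Each of its facilities satisfies

$$c_i\le w_i/u_i\le2/\eta. \tag{2}$$

For an integer $t$, let $y_i(t)=\lfloor(t-f_i)/c_i\rfloor$ if $f_i\le t\le w_i-2$, and let $y_i(t)=-\infty$ otherwise. The first case implies $c_i>0$. Thus $y_i(t)$ is the load that a budget $t$ buys at facility $i$, provided that two more units of budget could still be spent there.

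Put $y_A(t)=\max_{i\in A}y_i(t)$. We can maintain $A$ under insertions and deletions, and find $y_A(t)$ and a maximizer, in $\tilde O(1)$ time per operation. To do so, store the segment $(t-f_i)/c_i$ at $O(\log N)$ nodes of a segment tree on $\{0,\dots,N\}$. At each node, keep the upper envelope of its lines in the structure of Overmars and van Leeuwen [17].

**Definition 3.** A *plan* on $A\subseteq F$ opens some facilities of $A$ and gives them integer loads within their capacities. Its *load* is the sum of these loads.

- An *offer* on $A$ is a pair $(g,y)$, with $y$ a nonnegative integer, for which we can retrieve a plan on $A$ of cost at most $g$ and load at least $y$.
- A *pivot plan* $(X,i,t)$ uses the facilities of $X$ fully and gives a finite load $y_i(t)$ to a facility $i\notin X$. Its *price* is $w(X)+t$, which is at least its cost.
- An offer $(g,y)$ *matches* this pivot plan if $g\le w(X)+t+3$ and $y\ge u(X)+y_i(t)$.

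To keep the pivot $i$ out of $X$, we confine it to smaller and smaller sets.

**Definition 4.** Let $C$ be a cell and let $k$ be an integer with $1\le k\le N/W$. A *splitting tree* for $(C,k)$ is a rooted tree of height $O(\log N)$ in which each node $v$ carries a set $C_v$ and an integer $k_v\ge0$. The root carries $(C,k)$, each child $v'$ of $v$ has $C_{v'}\subseteq C_v$ and $k_{v'}\le k_v$, and each leaf has $k_v=0$. The tree *catches* a pivot plan $(X,i,t)$ on $C$ if, along some root–leaf path, every node $v$ has $i\in C_v$ and $|X\cap C_v|\le k_v$.

### 3.2. The algorithm for one cell

Fix a monotone exponent $\beta$.

**Lemma 5.** *Given a splitting tree for $(C,k)$, we can compute $\tilde O(kW)$ offers on $C$ such that every pivot plan caught by the tree is matched by one of them. The time for this, and for retrieving one plan, is*

$$\tilde O\Big(\sum_{(v,v')}\big(|C_v|+((k_v+1)W)^\beta\big)\Big), \tag{3}$$

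*where the sum is over all parent–child pairs.*

**Proof.** Let $h$ be the height, and put $z=1/(2h+1)$ and $K_v=2(k_v+1)W$. A *table* is a nondecreasing function $\Phi$ on the multiples of $z$ in an interval $[0,K]$, whose values are nonnegative multiples of $z$ or $-\infty$. A finite entry $\Phi(g)$ stands for a plan of price at most $g$ and load at least $\eta\Phi(g)$. For a plan without a pivot, price means cost. The table *covers* a plan of price $g^*$ and load $y^*$ with error $e$ if $\Phi(g)\ge y^*/\eta-e$ for some $g\le g^*+e$ in its domain.

For each node $v$, we build a table $\Phi_v$ on $[0,K_v]$ whose entries stand for pivot plans on $C_v$. At a leaf, $\Phi_v(g)$ is $\max_{t\le g}y_{C_v}(t)/\eta$, rounded down to a multiple of $z$. This covers every pivot plan $(\emptyset,i,t)$ on $C_v$ with error $z$.

For a child $v'$ of $v$, apply Theorem 1(b) to $C_v\setminus C_{v'}$ with parameters $2(k_v+1)$ and $E=z/W$, and add the empty set to the list. For $g\le K_v$, let $\Psi_{v'}(g)$ be the largest listed capacity of cost at most $g$, divided by $\eta$ and rounded down to a multiple of $z$. This table covers every set of at most $k_v$ fully used facilities of $C_v\setminus C_{v'}$ with error $2z$. Set

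$$\Phi_v(g)=\max_{v'}\ \max_{g_1+g_2\le g}\ \big(\Phi_{v'}(g_1)+\Psi_{v'}(g_2)\big),\qquad g\le K_v.$$

The two plans being combined use disjoint facilities, so their union is a pivot plan.

Each $j\in C$ has $u_j<2U<2\eta w_j$. Hence a plan of price at most $K_v$ has load at most $2\eta K_v+2U\le3\eta K_v$. Drop the infinite entries, divide by $z$, and pad each sequence with its last entry. Each child then requires one monotone convolution with length and entries $O(K_v/z)$. This gives (3). A plan is retrieved by backtracking along one path.

Now suppose that a path catches $(X,i,t)$. We claim that at the node $v$ of this path at distance $d$ from the leaf, $\Phi_v$ covers $(X\cap C_v,i,t)$ with error $(2d+1)z$. This holds at the leaf, where $X\cap C_v$ is empty. In a step from $v'$ to its parent $v$, the set $X\cap(C_v\setminus C_{v'})$ has at most $k_v$ members, so the error grows by at most $2z$. The resulting index is in the domain of $\Phi_v$, since it is at most $2k_vW+t+1\le K_v$. This proves the claim. In particular, the root table $\Phi$ covers $(X,i,t)$ with error 1.

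It remains to recover the lost load. For each finite entry $\Phi(g)$, we output

$$\big(g+2,\ \lceil\eta\Phi(g)\rceil+\lfloor\eta\rfloor\big).$$

To see that this is an offer, take the pivot plan $(X',i',t')$ of the entry. Its load is an integer, and so is at least $\lceil\eta\Phi(g)\rceil$. Give $i'$ another $\lfloor\eta\rfloor$ units. By (2), this costs at most 2. The cost at $i'$ is then at most $t'+2\le w_{i'}$, and since $c_{i'}>0$, the capacity of $i'$ is respected.

Finally, if a caught plan has price $g^*$ and load $y^*$, then some $g\le g^*+1$ has $\eta\Phi(g)\ge y^*-\eta$. Since $y^*$ is an integer, $\lceil\eta\Phi(g)\rceil\ge y^*-\lfloor\eta\rfloor$. The corresponding offer matches the plan. □

We give a randomized and a deterministic choice of the tree. "With high probability" means with probability at least $1-(n+1/\epsilon)^{-c}$, for any prescribed constant $c$.

**Lemma 6.** *In randomized time $\tilde O(|C|+(kW)^\beta)$, we can compute $\tilde O(kW)$ offers on $C$ such that any fixed pivot plan $(X,i,t)$ on $C$ with $|X|\le k$ is matched with high probability.*

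**Proof.** Take a complete binary tree of height $h=\lceil\log4k\rceil$. Place each facility independently at a uniformly random leaf, and let $C_v$ be the set of facilities below $v$. At depth $d<h$, put $k_v=\min\{k,\lfloor4hk/2^d\rfloor\}$.

The node at depth $d$ that contains $i$ contains at most $k/2^d$ members of $X$ in expectation. By Markov's inequality, its bound fails with probability at most $1/(4h)$ if $d<h$, and with probability at most $1/4$ if $d=h$. So the plan is caught with probability at least $1/2$.

At each depth, the sizes $|C_v|$ sum to $|C|$ and the numbers $(k_v+1)W$ sum to $O(hkW)$. Since $\beta\ge1$, the bound (3) is $\tilde O(|C|+(kW)^\beta)$. We pool the offers from $O(\log(n+1/\epsilon))$ independent trees. □

**Lemma 7.** *Fix $\tau\in(0,1)$. We can deterministically compute $\tilde O(kW)$ offers on $C$ that match all pivot plans $(X,i,t)$ on $C$ with $|X|\le k$, within either of the time bounds*

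$$\tilde O\big(|C|+W(kW)^\beta\big)\qquad\text{and}\qquad\tilde O\big(|C|+N^{2\tau}k^2W^\beta\big).$$

**Proof.** We first select a set $Q$ of possible pivots in $k+1$ rounds. In each round, for each $t\in\{0,\dots,2W-1\}$, we find a remaining facility with the largest finite $y_i(t)$, if there is one. We then move all facilities found to $Q$. This takes $\tilde O(|C|+kW)$ time, and $|Q|\le2W(k+1)\le4N$.

Consider a pivot plan $(X,i,t)$ with $|X|\le k$ and $i\notin Q$. The rounds found $k+1$ distinct facilities $i'$ with $y_{i'}(t)\ge y_i(t)$. One of them lies outside $X$ and can replace $i$. It therefore suffices to catch the plans with $i\in Q$. We give the root a single child, carrying $(Q,k)$, and continue in one of two ways.

1. Split $Q$ into at most $2W$ blocks of at most $k+1$ facilities each. Halve each block recursively down to singletons, with $k_v=|C_v|-1$. The path leading to $i$ catches the plan, since $i\notin X$. Each block, including the edge above it, contributes $\tilde O((kW)^\beta)$ to (3). This gives the first bound.

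2. Let $m=\lceil2/\tau\rceil$, and choose a prime $q\in[mN^\tau,2mN^\tau]$. Since $q^m\ge N^2\ge|Q|$, we can give the facilities $j\in Q$ distinct polynomials $P_j$ of degree less than $m$ over $\mathbb F_q$. Starting at $Q$, each node with $k_v\ge1$ gets one child for each $(a,b)\in\mathbb F_q^2$. This child carries $\{j\in C_v:P_j(a)=b\}$ and $\lfloor mk_v/q\rfloor$. The height is $O(1/\tau)$.

   Two of the polynomials agree at fewer than $m$ points. So if $|X\cap C_v|\le k_v$, then for some $a$ at most $mk_v/q$ members $j$ of $X\cap C_v$ have $P_j(a)=P_i(a)$. Following such children catches the plan.

   At distance $d$ below $Q$ there are $q^{2d}$ nodes, whose sets have total size $q^d|Q|$. If these nodes are internal, then $1\le k_v\le k(m/q)^d$, so $q^d=O(k)$ and $k_v+1=O(k/q^d)$. Since $1\le\beta\le2$, their terms in (3) sum to
   $$O\Big(q^2\big(q^dkW+q^{2d}(kW/q^d)^\beta\big)\Big)=O(q^2k^2W^\beta).$$
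   This gives the second bound. □

## 4. A reduction to the min-knapsack problem

We now return to the whole instance. Fix an optimal solution that uses a set $S$ fully and gives an integer load $0<x<u_p$ to at most one further facility $p$. Call it *loose* if $p$ exists and $c_p(u_p-x)\ge3$. In that case $p$ lies in a band, and $t^*=\lceil f_p+c_px\rceil$ satisfies

$$t^*\le f_p+c_px+1\le w_p-2,\qquad y_p(t^*)\ge x. \tag{4}$$

There can be as many as $n$ cells, so we cannot afford a min-knapsack call for each. The next lemma lets many cells share a call.

**Lemma 8.** *Suppose that the solution is loose, and let $G$ be the band of $p$.*

*(i) Every $i\in S\cap G$ has $u_i>u_p/N$.*

*(ii) If two members of $S\cap G$ have scale at most $s$, then $S$ contains every $j\in G\setminus\{p\}$ of scale at least $s+2$.*

**Proof.** If $u_i\le u_p/N$, then $c_pu_i\le w_p/N\le1$. The load of $i$ then fits into the spare capacity of $p$. Moving it there costs at most 1 and saves $w_i>1$, contradicting optimality. This proves (i).

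For (ii), let $a$ and $b$ be the two members. Then $u_j\ge2^{s+2}>u_a+u_b$ and $w_j\le2W<w_a+w_b$. If $j$ were closed, replacing $a$ and $b$ by $j$ would lower the cost. □

A *menu* on $A$ is a set of offers $(g,y)$ on $A$ with distinct integers $g\le2N$. We turn a set of offers into a menu by rounding each $g$ up, discarding offers with $g>2N$, and keeping the largest $y$ for each $g$. We use the trivial menu $\{(0,0)\}$ on $\emptyset$, and two kinds of menus for each band $G$.

*Cell menus.* Let $M=1+\log N$. For each residue modulo $M$, let $A$ consist of the facilities of $G$ whose scale has that residue. Let $C_1,C_2,\dots$ be its nonempty cells in decreasing order of scale, and put $H_j=C_1\cup\dots\cup C_{j-1}$. For each $j$ with $w(H_j)\le N$, apply Lemma 6 or Lemma 7 to $C_j$ with $k_j=\min\{|C_j|,N/W\}$, and add $(w(H_j),u(H_j))$ to each offer. Together these offers give one menu on $A$. The processed cells other than the last have total cost at most $N$, so

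$$\sum_jk_j\le2N/W. \tag{5}$$

*Prefix menus.* Number the facilities of $G$, and separately the distinct scales occurring in $G$, using $\lceil\log(n+1)\rceil$ bits. Consider every set $A\subseteq G$ obtained by prescribing the parity of $s(i)$, one bit of the number given to $s(i)$, and one bit of the number given to $i$. Sort $A$ by nonincreasing capacity, and let $R_j$ consist of its first $j$ members. The menu on $A$ is formed from the finite pairs

$$\big(w(R_j)+t,\ u(R_j)+y_{A\setminus R_j}(t)\big),\qquad 0\le j\le\min\{|A|,N/W\},\quad 0\le t<2W.$$

In all there are $O(\log^3(n+N))$ menus.

**Lemma 9.** *There are a menu on a set $A$, an offer $(g,y)$ in it, and a set $X\subseteq F\setminus A$ such that*

$$g+w(X)\le\mathrm{OPT}+5,\qquad y+u(X)\ge D,\qquad u(X)\le2D.$$

*This holds with high probability if Lemma 6 is used, and always if Lemma 7 is used.*

**Proof.** If the optimal solution is not loose, take the trivial menu, and let $X$ be the set of open facilities. Filling $p$, if it exists, adds less than 3 to the cost and at most $D$ to the load.

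Otherwise, let $G$ be the band of $p$. We find a menu on a set $A\ni p$ with an offer that replaces the optimal solution's plan on $A$, with no less load and at most 5 more cost. Then $X=S\setminus A$ is as required. There are two cases.

1. At least two members of $S\cap G$ have scale at most $s(p)$. Take the cell menu with $p\in A$, and let $p\in C_j$. Since $M\ge2$, Lemma 8(ii) gives $H_j\subseteq S$. Hence $w(H_j)\le N$, and $C_j$ was processed. Facilities in later cells have capacity less than $2^{s(p)-M+1}\le u_p/N$, so by Lemma 8(i) none is in $S$. Thus $S\cap A=H_j\cup(S\cap C_j)$.

   Since $|S\cap C_j|\le k_j$, the pivot plan $(S\cap C_j,p,t^*)$ is matched, with high probability or always according to the lemma used. By (4), no load is lost. The cost grows by at most 1 for $t^*$, 3 for the match, and 1 for rounding.

2. At most one member of $S\cap G$ has scale at most $s(p)$. Let $a$ and $b$ be the members of $S\cap G$ of smallest and second smallest capacity, when they exist. Then $s(b)>s(p)$. Prescribe the parity and the bits to agree with $p$. The parity excludes one of the scales $s(b)$ and $s(b)+1$. We can choose the two bit positions to exclude the other of these scales and the facility $a$.

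   If $b$ does not exist, then $S\cap A$ is empty. Otherwise, by Lemma 8(ii), $S\cap A$ consists of exactly the members of $A$ of scale at least $s(b)+2$. In both cases $S\cap A=R_j$ for some $j\le N/W$, and $p\in A\setminus R_j$. By (4), the offer for $j$ and $t^*$ loses no load and, after rounding, adds at most 2 to the cost. □

> **Algorithm 1**
>
> Let $N$ be the least power of two with $N\ge12/\epsilon$, and normalize as in Section 3.1.
>
> Let $\mathcal C$ contain the 2-approximate solution, and construct the menus.
>
> **For each** menu, with underlying set $A$:
>
> 1. Form a min-knapsack instance with target $u(F)+D$. It has an item of cost $w_i$ and capacity $u_i$ for each $i\in F\setminus A$, and an item of cost $2N+g$ and capacity $u(F)+y$ for each offer $(g,y)$.
> 2. If this instance is feasible, approximate it within $1+\frac1{4N}$.
> 3. If exactly one offer is chosen, combine its plan with the chosen facilities, remove any surplus load, and add the result to $\mathcal C$.
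>
> **Return** the cheapest solution in $\mathcal C$.

**Theorem 10.** *Suppose that min-knapsack with integer data has an FPTAS running in time $\tilde O(n+\epsilon^{-\alpha})$. Then the SDFL problem with integer data has*

*(a) a randomized FPTAS running in time $\tilde O(n+\epsilon^{-\max\{\alpha,\beta\}})$ for every monotone exponent $\beta$, and hence for every fixed $\beta>3/2$. Its output is always feasible, and is $(1+\epsilon)$-approximate with high probability;*

*(b) a deterministic FPTAS running in time $\tilde O(n+\epsilon^{-\max\{\alpha,\gamma\}})$ for every fixed $\gamma>11/6$, provided that the min-knapsack FPTAS is deterministic.*

**Proof.** Every solution that Algorithm 1 adds to $\mathcal C$ is feasible, since the offer's plan uses only facilities of $A$ and the other chosen facilities lie outside $A$.

Consider the menu of Lemma 9. Its min-knapsack instance has a solution of cost at most $2N+\mathrm{OPT}+5\le4N$. The solution found therefore costs at most

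$$2N+\mathrm{OPT}+6<4N.$$

It contains an offer, because the facilities alone have capacity at most $u(F)$. It cannot contain two, because they would cost at least $4N$. Thus $\mathcal C$ contains a solution of cost at most

$$\mathrm{OPT}+6\le(1+12/N)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

We turn to the running time. Each of the $O(\log^3(n+N))$ min-knapsack instances has at most $n+2N+1$ items. After multiplying its costs by $B$, its data are integers of $O(1)$ words. The calls thus take $\tilde O(n+N+N^\alpha)$ time. Each prefix menu needs $O(n)$ updates and $O(N)$ queries of the structure in Section 3.1.

With Lemma 6, a cell menu takes $\tilde O(n+N^\beta)$ time by (5). This proves (a).

For (b), use the first bound of Lemma 7 if $W\le N^{1/3}$, and the second otherwise. By (5), a cell menu takes time $\tilde O(n+T)$, where respectively

$$T=WN^\beta\le N^{\beta+1/3}\qquad\text{or}\qquad T=N^{2+2\tau}W^{\beta-2}\le N^{(4+\beta)/3+2\tau}.$$

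Both exponents tend to $11/6$ as $\beta\downarrow3/2$ and $\tau\downarrow0$, so we can make them at most $\gamma$. □

**Corollary 11.** *For every general exponent $\rho$, the SDFL problem with integer data has a randomized FPTAS running in time $\tilde O(n+\epsilon^{-\rho})$, and a deterministic one if $\rho>11/6$. In particular, it has a deterministic FPTAS running in time $\tilde O(n+\epsilon^{-2})$. It also has one running in time $\tilde O(n+\epsilon^{-1.834})$, up to a factor polynomial in the bit length of the largest input number.*

**Proof.** Every general exponent is a monotone exponent, so Corollary 2 and Theorem 10 give the first statement. Direct convolution gives $\rho=2$. Liu's deterministic convolution algorithm has exponent $1.8340>11/6$, with a polynomial dependence on the bit length of the entries; see Zhou [19, Section 1.1 and Lemma 3.9]. □

## 5. Extension to relaxed capacities

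When capacities may be slightly exceeded, monotone convolution can replace the min-knapsack calls.

**Theorem 12.** *Let $\beta$ be a monotone exponent, for instance any fixed $\beta\in(3/2,2]$. For the SDFL problem with integer data, a randomized algorithm running in time $\tilde O(n+\epsilon^{-\beta})$ assigns the whole demand, with load at most $(1+\epsilon)u_i$ on each facility $i$. With high probability, its cost is at most $(1+\epsilon)\mathrm{OPT}$, where $\mathrm{OPT}$ refers to the original capacities.*

**Proof.** Let $N\ge16$ be the least power of two such that $r=3+(1+\log N)\log N$ satisfies $2r+5\le\epsilon N/8$. Construct the menus using Lemma 6.

For a menu on $A$, split $F\setminus A$ into groups. The first group has the facilities with $w_i\le1$, and the second has the remaining facilities with $u_i\le D/N$. The rest are grouped by cell. There are at most $r-1$ groups. For the first two, list the greedy prefixes. For a cell, put $\kappa=\min\{N/W,D/U\}$ and apply Theorem 1(b) with $k=4\kappa$ and $E=\kappa/N$, so that $k/E=4N$.

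The set $X$ of Lemma 9 has $w(X)\le2N$ and $u(X)\le2D$, so it has at most $2\kappa$ members in a cell. Also $EW\le1$ and $EU\le D/N$. Together with (1), this shows that each group's share of $X$ has a listed replacement that adds at most 1 to the cost and loses at most $D/N$ of the load.

In each list and in the menu, round costs up to integers, cap loads at $D$, and round loads down to multiples of $D/N$. Record the best load, in units of $D/N$, for each budget up to $2N$. We obtain at most $r$ nondecreasing sequences whose finite entries lie in $\{0,\dots,N\}$. We convolve them in $\tilde O(N^\beta)$ time, and retrieve the plan at the first index whose value is at least $N-2r$, if there is one.

Every retrieved plan has load at least $(1-\epsilon/8)D$. For the menu of Lemma 9, such a plan exists and costs at most $\mathrm{OPT}+5+2r\le(1+\epsilon/4)\mathrm{OPT}$. Take the cheapest among the retrieved plans and the 2-approximate solution, and scale its loads to sum to $D$. Each load, and the total cost, grows by a factor of at most $(1-\epsilon/8)^{-1}\le1+\epsilon/7$. Since $(1+\epsilon/4)(1+\epsilon/7)\le1+\epsilon$, the theorem follows. □
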